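# The range of $L^p$-stability of mean-variance hedging under convex trading constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mean-variance hedging with fixed initial capital under predictable convex constraints is a projection in $L^2$. We ask for which $p\in(1,\infty)$ the optimal terminal gain is a Lipschitz function of the claim in $L^p$, uniformly over the constraints. For every continuous price process with bounded mean-variance tradeoff, the answer is $|1-2/p|<(1+s^2)^{-1/2}$, where $s$ is the maximal conditional Sharpe ratio. In the Black–Scholes model, a ban on short sales already produces exactly this range. For continuous prices under only the reverse Hölder condition $R_2$, we find all values that the critical exponent can take for a given $s$. In one-dimensional square-integrable Lévy models with jumps, stability holds for $p\ne2$ if and only if there is no Brownian part and the Lévy measure integrates $|x|^p+|x|^{p/(p-1)}$.

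*Keywords:* Mean-variance hedging; constraints; Sharpe ratio; higher integrability; Lévy process

*2020 Mathematics Subject Classification:* Primary 91G10; 60G48; 60H05; 93E20

## 1. Introduction

Mean-variance hedging measures errors by their second moment. Its output is nevertheless often judged by other standards. One wants to know whether the hedging error has finite kurtosis, whether a small misspecification of the payoff can change the tails of the hedge, and whether the method extends to payoffs of infinite variance. We study how far the quadratic theory controls these matters when trading is constrained.

To be precise, let $S$ be a discounted price process and $G_T(\vartheta)=\int_0^T\vartheta\,dS$ the terminal gain of a strategy $\vartheta$. A constraint $C$ confines $\vartheta_t(\omega)$ to a closed convex set $C(\omega,t)$. Czichowsky and Schweizer [10] characterised, under a reverse Hölder condition, when the constrained gains form a closed subset of $L^2$. Every claim $H\in L^2$ then has a best approximation $\Gamma_C(H)$ in that set, and $\Gamma_C$ is a contraction of $L^2$. In their setting, we ask for which $p$ one has
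$$\|\Gamma_C(H)-\Gamma_C(H')\|_p\le\Lambda\,\|H-H'\|_p \tag{1.1}$$
with a constant $\Lambda$ independent of $H$, $H'$ and $C$.

Let $s$ be the maximal conditional Sharpe ratio of the unconstrained market, and put $\ell=1/(1+s^2)$. Our main result, Theorem 5.2, says that for *every* continuous $S$ with bounded mean-variance tradeoff, (1.1) holds if and only if
$$\frac{2}{1+\sqrt\ell}<p<\frac{2}{1-\sqrt\ell}. \tag{1.2}$$
This restriction can be entirely due to the constraints. In the Black–Scholes model, the unconstrained hedge is stable for all $p\in(1,\infty)$. If short sales are banned, it is stable exactly in the range (1.2). For a market price of risk of $0.4$ and a horizon of ten years, that range is about $1.38<p<3.63$.

For continuous $S$ with unbounded tradeoff, $s$ no longer determines the critical exponent. We show that the exponent lies between $1+1/\sqrt{1-\ell}$ and $2/(1-\sqrt\ell)$, and that each of these values occurs. Jumps change the picture completely. Theorem 5.3 gives the exact range for one-dimensional square-integrable Lévy models with jumps, and there the drift has no influence on it.

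The exponents in (1.2) are known from the regularity theory of planar elliptic equations [2], [19], [15], and some of our tools originate there. In that theory they describe the worst member of a class of equations. Here the market is fixed. We show that constraints can recreate the worst case inside every continuous market, during an arbitrarily short period of trading.

Section 2 sets up the problem. Section 3 isolates the one property of optimal strategies needed for upper bounds, and Section 4 derives these bounds for continuous prices. Section 5 proves the lower bounds, treats Lévy models, and ends with a comparison to the literature.

## 2. Formulation of the problem

We work on $(\Omega,\mathcal F,P)$ with a filtration $(\mathcal F_t)_{0\le t\le T}$ satisfying the usual conditions and $\mathcal F=\mathcal F_T$. Stopping times take values in $[0,T]$. We write $E_\tau=E[\,\cdot\mid\mathcal F_\tau]$, $\|U\|_{(\tau)}=E_\tau[U^2]^{1/2}$ and $X_t^*=\sup_{u\le t}|X_u|$. For $p\in(1,\infty)$, put $p'=p/(p-1)$ and $\bar p=\max(p,p')$. We set $1/0=\infty$, and $\kappa$ denotes a finite constant which may change from line to line.

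The price process $S=S_0+M+A$ is an $\mathbb R^d$-valued locally square-integrable semimartingale. The space $\Theta$ of strategies consists of the $S$-integrable $\vartheta$ for which $G(\vartheta)=\int\vartheta\,dS$ is in $\mathcal H^2$. Throughout, we impose the reverse Hölder assumption $R_2$ of [10], written for stopping times.

**Assumption (A).** There are a locally square-integrable local martingale $N$ null at $0$ with $A=-\langle M,N\rangle$, and a constant $c_0$, such that for each stopping time $\tau$, the stochastic exponential $\mathcal E(N-N^\tau)$ is a martingale with $E_\tau[\mathcal E(N-N^\tau)_T^2]\le c_0$.

The following consequences of (A) are in Section 3 of [10], which builds on [8] and [13].

**Proposition 2.1.**

(a) *We have $A=\int d\langle M\rangle\lambda$ for some $\lambda\in\mathcal L^2(M)$. For the* mean-variance tradeoff *$K=\langle\int\lambda\,dM\rangle$, the process $E_t[K_T-K_t]$ is bounded.*

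(b) *We have $\Theta=\mathcal L^2(M)$, and the seminorms $\|\vartheta\|_{\mathcal L^2(M)}$, $\|G_T(\vartheta)\|_2$ and $\|G(\vartheta)^*_T\|_2$ are equivalent.*

If $S$ is continuous, then so is $K$, and (a) gives $E[K_T^2]=2E\int_0^T(K_T-K_t)\,dK_t<\infty$. Conversely, a continuous $S$ with $A=\int d\langle M\rangle\lambda$ and bounded $K_T$ satisfies (A) with $N=-\int\lambda\,dM$.

A *constraint* is a predictable correspondence $C$ with closed convex values in $\mathbb R^d$ which has two further properties: the set $\Theta(C)$ of $C$-valued strategies is nonempty, and the projection of $C$ on the predictable range of $S$ is almost everywhere closed. By Theorem 3.1 of [10], the last condition is equivalent to the closedness of $G_T(\Theta(C))$ in $L^2$.

Let $\Gamma_C$ be the metric projection of $L^2$ onto $G_T(\Theta(C))$. With initial capital $x$, the optimal terminal gain is $\Gamma_C(H-x)$, and the dual optimiser in Theorem 5.1 of [10] is $H-x-\Gamma_C(H-x)$. We absorb $x$ into $H$.

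**Definition 2.1.** For $p\in(1,\infty)$, let $\Lambda_p(C)\in[0,\infty]$ be the least $\Lambda$ for which (1.1) holds for all $H,H'\in L^2$ with $H-H'\in L^p$. Put $\Lambda_p=\sup_C\Lambda_p(C)$. The *critical exponent* of $S$ is $p^*=\sup\{p\mid\Lambda_p<\infty\}$.

By truncation, the $L^2$-continuity of $\Gamma_C$ and Fatou's lemma, $\Lambda_p(C)$ is unchanged if only bounded claims are used.

For a predictable set $D$, let $\mathcal G_D$ be the closed space of terminal gains of strategies vanishing off $D$. It corresponds to the constraint which is $\mathbb R^d$ on $D$ and $\{0\}$ elsewhere, and we write $\Gamma_D$ and $\Lambda_p(D)$ for this constraint. As $\Gamma_D$ is linear and self-adjoint, $\Lambda_p(D)=\Lambda_{p'}(D)$.

For $D=\,]\!]\tau,T]\!]$, we write $\mathcal G_\tau=\mathcal G_D$ and $Y^\tau=1-\Gamma_D(1)$. The space $\mathcal G_\tau$ is stable under multiplication by bounded $\mathcal F_\tau$-measurable random variables. Hence
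$$E_\tau[Y^\tau U]=0\quad\text{for }U\in\mathcal G_\tau,\qquad L_\tau:=E_\tau[Y^\tau]=E_\tau[(Y^\tau)^2]. \tag{2.1}$$
This is the *opportunity process* of Černý and Kallsen [7]. Since $E_\tau[U]=E_\tau[(1-Y^\tau)U]$ and $E_\tau[(1-Y^\tau)^2]=1-L_\tau$, we have
$$|E_\tau[U]|\le\sqrt{1-L_\tau}\,\|U\|_{(\tau)}\quad\text{for }U\in\mathcal G_\tau, \tag{2.2}$$
with equality for $U=1-Y^\tau$. So the best conditional Sharpe ratio over $]\!]\tau,T]\!]$ is $(1/L_\tau-1)^{1/2}$.

**Definition 2.2.** For a stopping time $\varrho$, let $\ell(\varrho)$ be the largest constant such that $L_\tau\ge\ell(\varrho)$ a.s. for all stopping times $\tau\ge\varrho$. Put $\ell=\ell(0)$. The *maximal conditional Sharpe ratio* is $s=(1/\ell-1)^{1/2}$.

For $G=G(\vartheta)$ with $\vartheta\in\Theta$, the product rule shows that $(G-G^\tau)\mathcal E(N-N^\tau)$ is a local martingale, and its supremum is integrable. Therefore $E_\tau[Y^\tau\mathcal E(N-N^\tau)_T]=1$, and the Cauchy–Schwarz inequality gives $\ell\ge1/c_0>0$. Moreover, $\ell=1$ if and only if $S$ is a local martingale.

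## 3. Monotone pairs

We first eliminate the constraint from the problem. This section does not need continuity of $S$.

**Definition 3.1.** A pair $(\vartheta,h)\in\Theta\times L^2$ is *monotone* if
$$E[(h-G_T(\vartheta))\,G_T(\chi\vartheta)]\ge0$$
for every bounded predictable process $\chi\ge0$.

**Lemma 3.1.** *If $\vartheta^i\in\Theta(C)$ and $G_T(\vartheta^i)=\Gamma_C(H^i)$ for $i=1,2$, then $(\vartheta^1-\vartheta^2,H^1-H^2)$ is monotone.*

*Proof.* Put $\vartheta=\vartheta^1-\vartheta^2$ and assume $0\le\chi\le1$. Both $\vartheta^1-\chi\vartheta$ and $\vartheta^2+\chi\vartheta$ are in $\Theta(C)$. The variational inequality for metric projections gives
$$E[(H^1-G_T(\vartheta^1))G_T(\chi\vartheta)]\ge0\ge E[(H^2-G_T(\vartheta^2))G_T(\chi\vartheta)].$$
Subtracting proves the claim. ∎

The nonlinear map $\Gamma_C$ has no adjoint. However, each monotone pair solves a symmetric linear problem of its own, and this lets us pass from $p$ to $p'$.

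**Proposition 3.1.** *Let $p>2$. Suppose that $\|G_T(\vartheta)\|_p\le\Lambda\|h\|_p$ for all monotone pairs with bounded $\vartheta$ and $h\in L^p$. Then $\Lambda_p\le\Lambda$ and $\Lambda_{p'}\le\Lambda$.*

*Proof.* Fix an arbitrary monotone pair $(\vartheta,h)$. Let $\mu$ be the finite measure $P\otimes(\vartheta^\top d\langle M\rangle\vartheta)$ on the predictable sets, and put $g(\phi)=G_T(\phi\vartheta)$ for $\phi\in L^2(\mu)$. By Proposition 2.1, $\|g(\phi)\|_2$ is equivalent to $\|\phi\|_{L^2(\mu)}$. Hence there is $w\in L^2(\mu)$ with
$$E[(h-g(1))g(\phi)]=\int\phi w\,d\mu\quad\text{for all }\phi\in L^2(\mu), \tag{3.1}$$
and $w\ge0$ by monotonicity. The space $\mathfrak H=L^2((1+w)\mu)$ contains $1$ and has the equivalent scalar product
$$(\phi,\psi)_{\mathfrak H}=E[g(\phi)g(\psi)]+\int\phi\psi w\,d\mu.$$
For $f\in L^2$, define $\phi_f\in\mathfrak H$ by $(\phi_f,\psi)_{\mathfrak H}=E[fg(\psi)]$ for all $\psi\in\mathfrak H$. Then (3.1) says that $\phi_h=1$.

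Let $f\in L^p$, and let $\phi^n$ be the projection of $\phi_f$ on $\{\phi\in\mathfrak H\mid|\phi\vartheta|\le n\}$. These closed convex sets increase and have dense union, so $\phi^n\to\phi_f$. For predictable $0\le\chi\le1$, comparing $\phi^n$ with $(1-\chi)\phi^n$ gives $(\phi_f-\phi^n,\chi\phi^n)_{\mathfrak H}\ge0$, that is,
$$E[(f-g(\phi^n))g(\chi\phi^n)]\ge\int\chi(\phi^n)^2w\,d\mu\ge0.$$
Thus $(\phi^n\vartheta,f)$ is a monotone pair with a bounded strategy. The hypothesis and Fatou's lemma yield $\|g(\phi_f)\|_p\le\Lambda\|f\|_p$.

If $h\in L^p$, the choice $f=h$ gives $\|g(1)\|_p\le\Lambda\|h\|_p$. For general $h$ and all $f\in L^p$,
$$E[fg(1)]=(\phi_f,\phi_h)_{\mathfrak H}=E[hg(\phi_f)]\le\Lambda\|h\|_{p'}\|f\|_p,$$
so that $\|g(1)\|_{p'}\le\Lambda\|h\|_{p'}$. Now apply Lemma 3.1. ∎

For a monotone pair, we write $G=G(\vartheta)$ and take right-continuous versions of
$$Z_t=E_t[h-G_T],\qquad\eta_t=E_t[h^2]^{1/2}.$$
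The next result shows how $\ell$ enters. Up to an error controlled by $h$, the ratio $-Z/G$ stays in $[\ell,1]$.

**Lemma 3.2.** *Let $(\vartheta,h)$ be monotone and let $\tau\le\sigma$ be stopping times.*

(a) *We have $\|G_T-G_\tau\|_{(\tau)}\le\eta_\tau+\sqrt{1-L_\tau}\,|G_\tau|$.*

(b) *There is an $\mathcal F_\sigma$-measurable $\beta_\sigma$ with values in $[\ell,1]$ such that $|Z_\sigma+\beta_\sigma G_\sigma|\le2\eta_\sigma$.*

(c) *With $V=G_\sigma-G_\tau$, we have*
$$E_\tau[\beta_\sigma G_\sigma V]\le2\eta_\tau\|V\|_{(\tau)}\qquad\text{and}\qquad\ell\,\|V\|_{(\tau)}\le|G_\tau|+2\eta_\tau.$$

*Proof.* Choosing $\chi=1_F1_{]\!]\tau,\sigma]\!]}$ with $F\in\mathcal F_\tau$ gives
$$E_\tau[Z_\sigma(G_\sigma-G_\tau)]\ge0. \tag{3.2}$$

(a) Put $u=\|G_T-G_\tau\|_{(\tau)}$ and $m=E_\tau[G_T-G_\tau]$. Then (3.2) with $\sigma=T$ yields $u^2\le\eta_\tau u-G_\tau m$. Use (2.2) to bound $|m|$.

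(b) We prove this at time $\tau$, which is arbitrary. Where $G_\tau m\ge0$, we have $|m|\le u\le\eta_\tau$ and take $\beta_\tau=1$. Elsewhere, (2.2) and (a) give $|m|\le\eta_\tau+(1-\ell)|G_\tau|$, and we take $1-\beta_\tau=\min(1-\ell,|m/G_\tau|)$. In both cases $|G_\tau+m-\beta_\tau G_\tau|\le\eta_\tau$. It remains to note that $Z_\tau=E_\tau[h]-G_\tau-m$.

(c) The first inequality follows from (3.2) and (b). It implies the second because $\beta_\sigma G_\sigma V\ge\ell V^2-|G_\tau V|$. ∎

## 4. Stability for continuous prices

We apply Lemma 3.2 at the first time when $|G|$ reaches a level $z$, and then integrate over $z$. The integration is contained in the following lemma.

**Lemma 4.1.** *Let $p>2$, $X\in L^2$ and $\xi\in L^p$, and let $m\ge0$ be a random variable. Let $\beta>0$ and $b$ be bounded random variables, and let $a$ and $\delta>0$ be constants with*
$$\frac ap-\frac{(p-2)\,b^2}{4(p-1)^2\beta}\ge\delta. \tag{4.1}$$
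*Suppose that*
$$E[(\beta X^2-bXz+az^2)1_{\{m\ge z\}}]\le E[\xi^21_{\{m\ge z\}}]\quad\text{for all }z>0.$$
*Then $(p-2)\delta\,\|m\|_p^2\le\|\xi\|_p^2$.*

*Proof.* Multiply by $z^{p-3}$ and integrate over $(0,n)$. With $m_n=m\wedge n$, Fubini's theorem gives
$$E\Big[m_n^{p-2}\Big(\frac{\beta X^2}{p-2}-\frac{bXm_n}{p-1}+\frac{am_n^2}{p}\Big)\Big]\le\frac{E[\xi^2m_n^{p-2}]}{p-2}.$$
Minimising over $X$ shows that the inner bracket is at least $\delta m_n^2$. Apply Hölder's inequality on the right and let $n\to\infty$. ∎

**Theorem 4.1.** *Suppose that $S$ is continuous and satisfies* (A). *Let $\varrho$ be a stopping time such that $K_\varrho$ is bounded. Then $\Lambda_p<\infty$ whenever*
$$\bar p<\min\Big(\frac{2}{1-\sqrt\ell},\ 1+\frac1{\sqrt{1-\ell(\varrho)}}\Big). \tag{4.2}$$

*Proof.* We have $\Lambda_2\le1$. By Proposition 3.1, it suffices to take $p>2$ and prove $\|G_T^*\|_p\le\kappa\|h\|_p$ for monotone pairs, with $\kappa$ independent of the pair.

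Fix $\varepsilon\in(0,\frac12]$, to be chosen below. The times $\inf\{t\mid K_t\ge i\varepsilon^2\}\wedge\varrho$, $i=0,1,\dots$, divide $[\![0,\varrho]\!]$ into a bounded number of intervals, on each of which $K$ grows by at most $\varepsilon^2$. We add $[\![\varrho,T]\!]$ as the last interval. Since $G_0=0$, it is enough to show for each of these intervals $[\![\sigma',\sigma]\!]$ that
$$\|G^*_\sigma\|_p\le\kappa\,(\|G^*_{\sigma'}\|_p+\|h\|_p). \tag{4.3}$$

Put $w=G^*_{\sigma'}$, $m=G^*_\sigma$ and $X=|G_\sigma|$. For $z>0$, let $\tau=\inf\{t\ge\sigma'\mid G_t^*\ge z\}\wedge\sigma$. The set $\{m\ge z\}$ is the union of the $\mathcal F_\tau$-measurable sets $F_1=\{z\le w\}$ and $F_2=\{w<z\le m\}$. On $F_1$, we have $\tau=\sigma'$. On $F_2$, continuity of $G$ gives $|G_\tau|=z$.

We shall find $\beta\le1$, $b\ge0$ and $a\le1$, independent of $z$, which satisfy (4.1) with $\delta$ independent of the pair, such that
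$$E_\tau[\beta X^2-bXz+az^2]\le\kappa\eta_\tau^2\quad\text{on }F_2. \tag{4.4}$$
On $F_1$, the left-hand side is at most $E_\tau[X^2]+w^2\le\kappa(w^2+\eta_\tau^2)$ by Lemma 3.2(c). So Lemma 4.1 applies with $\xi^2=\kappa(w^2+h^2)$ and gives (4.3). It remains to prove (4.4).

*The last interval.* Put $k=\sqrt{1-\ell(\varrho)}$. On $F_2$, Lemma 3.2(a) gives
$$E_\tau[(X-z)^2]\le(\eta_\tau+kz)^2\le(k^2+\varepsilon)z^2+\kappa\eta_\tau^2.$$
This is (4.4) with $\beta=1$, $b=2$ and $a=1-k^2-\varepsilon$. Condition (4.1) holds for some $\delta>0$ if $k^2+\varepsilon<(p-1)^{-2}$. By (4.2), this is true for small $\varepsilon$.

*The other intervals.* Write $V=G_\sigma-G_\tau=V^M+V^A$, where $V^M$ and $V^A$ are the integrals with respect to $M$ and $A$. The Kunita–Watanabe inequality gives
$$\|V^A\|_{(\tau)}\le\varepsilon\|V^M\|_{(\tau)}\le\varepsilon\|V\|_{(\tau)}+\varepsilon\|V^A\|_{(\tau)}.$$
Hence $|E_\tau[V]|\le2\varepsilon\|V\|_{(\tau)}$. Put $c=\sqrt\ell$ and $\beta=\beta_\sigma$. On $F_2$, Lemma 3.2(c) yields
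$$\begin{aligned}
E_\tau[\beta X^2-(\beta+c)Xz+cz^2]&\le E_\tau[(\beta G_\sigma-cG_\tau)V]\\
&\le2(\eta_\tau+\varepsilon z)\,\frac{z+2\eta_\tau}{\ell}\\
&\le\frac{3\varepsilon}{\ell}z^2+\kappa\eta_\tau^2.
\end{aligned}$$
This is (4.4) with $b=\beta+c$ and $a=c-3\varepsilon/\ell$. The convex function $\beta\mapsto(\beta+c)^2/\beta$ equals $(1+c)^2$ at both ends of $[c^2,1]$, so $b^2/\beta\le(1+c)^2$. Thus (4.1) holds for small $\varepsilon$ provided that
$$\frac{4c}{(1+c)^2}>1-\frac1{(p-1)^2}.$$
This is equivalent to $p<2/(1-c)$, which holds by (4.2). ∎

The exponents below $2$ make it possible to hedge claims of infinite variance.

**Corollary 4.1.** *In the setting of Theorem 4.1, let $p<2$ satisfy* (4.2). *For each constraint $C$ and each $H\in L^p$, there is a $C$-valued $S$-integrable $\vartheta$ with the following property. If $H^n\in L^2$ converge to $H$ in $L^p$ and $\vartheta^n\in\Theta(C)$ is optimal for $H^n$, then $(G(\vartheta^n)-G(\vartheta))_T^*\to0$ in $L^p$.*

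*Proof.* Choose $r\in(1,p)$ which also satisfies (4.2). For $F\in\mathcal F_t$, the projection of $1_F$ on $\mathcal G_t$ is $1_F(1-Y^t)$. Hence $E_t[|Y^t|^{r'}]\le(1+\Lambda_{r'})^{r'}$.

The gains process $G$ of any strategy in $\Theta$ satisfies $L_tG_t=E_t[G_TY^t]$ by (2.1). It follows that $|G_t|\le\kappa E_t[|G_T|^r]^{1/r}$, and Doob's inequality gives $\|G_T^*\|_p\le\kappa\|G_T\|_p$. By Theorem 4.1, $G(\vartheta^n)$ therefore converges in the stated sense, to a limit independent of $(H^n)$.

The continuous martingale $\int\lambda\,dM$ is in BMO, so $\mathcal E(-\int\lambda\,dM)$ is the density process of an equivalent local martingale measure [18, Theorem 2.3]. Under this measure, the $G(\vartheta^n)$ are continuous local martingales, so they also converge in the semimartingale topology. For a constraint $C$, the integrals of $C$-valued integrands form a closed set in that topology [9, Theorem 4.5]. ∎

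## 5. The exact range of exponents

### 5.1. Continuous prices

Suppose for now that $S$ is continuous and $\ell<1$, and fix $\ell'\in(\ell,1)$. We look for times at which prices move and the remaining Sharpe ratio is nearly maximal.

**Definition 5.1.** Let $\tau$ be a stopping time and $F\in\mathcal F_\tau$ with $P[F]>0$. The pair $(\tau,F)$ is *active* if there is an index $i$ such that on $F$, we have $\tau<T$ and $L_\tau<\ell'$, and $M^i$ is not constant on any interval $[\tau,t]$ with $t>\tau$.

**Lemma 5.1.**

(a) *If stopping times $\sigma_m\ge\tau$ converge a.s. to $\tau$, then $L_{\sigma_m}\to L_\tau$ in $L^2$.*

(b) *There is a sequence of active pairs $(\tau_j,F_j)$ with pairwise disjoint $F_j$.*

*Proof.* (a) Write $1-Y^\tau=G_T(\varphi)$ with $\varphi=0$ on $[\![0,\tau]\!]$. Since $\mathcal G_{\sigma_m}\subseteq\mathcal G_\tau$, the projection of $G_T(\varphi)$ on $\mathcal G_{\sigma_m}$ is $1-Y^{\sigma_m}$. Hence $\|Y^{\sigma_m}-Y^\tau\|_2\le\|G_{\sigma_m}(\varphi)\|_2\to0$. Now use the right-continuity of the square-integrable martingale $E_t[Y^\tau]$.

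(b) Suppose that $L_{\tau_0}<\ell'$ on a non-null set $F_0\in\mathcal F_{\tau_0}$. Such $\tau_0$ and $F_0$ exist by the definition of $\ell$. Put $\tau^i=\inf\{t>\tau_0\mid M^i_t\ne M^i_{\tau_0}\}\wedge T$ and $\tau=\min_i\tau^i$. By Proposition 2.1(a), $S$ is constant on $[\![\tau_0,\tau]\!]$. So $Y^{\tau_0}=Y^\tau$ and $L_{\tau_0}=E_{\tau_0}[L_\tau]$. For some $i$, the set $F=F_0\cap\{L_\tau<\ell',\tau=\tau^i\}$ is therefore non-null. As $L_\tau=1$ on $\{\tau=T\}$, the pair $(\tau,F)$ is active.

Next take any active pair $(\tau,F)$. On $F$, let $\sigma_m$ be the first time after $\tau$ at which $|M^i-M^i_\tau|=1/m$, capped at $T$. Off $F$, put $\sigma_m=\tau$. Then $\sigma_m\to\tau$ a.s. By optional stopping and (a), the two sets
$$F\cap\{M^i_{\sigma_m}-M^i_\tau=\pm1/m,\ L_{\sigma_m}<\ell'\}$$
have probabilities tending to $P[F]/2$. For large $m$, the first paragraph applies to both. So $F$ contains two disjoint sets belonging to active pairs, and we can iterate. ∎

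The idea of the next proof is as follows. Immediately after $\tau$, trading is switched on and off in quick succession. Afterwards the market either stays closed or stays open until $T$. A shortfall $x$ then costs $x^2$ in the first case and about $L_\tau x^2$ in the second. We arrange the switching so that the optimal response to this uncertainty is to let the shortfall grow geometrically.

**Proposition 5.1.** *Let $(\tau,F)$ be active, let $p\ge2$, and put $c=\sqrt{L_\tau}$. Then*
$$\sup_DE\big[|1_F-\Gamma_D(1_F)|^p\big]\ge E\Big[1_F\,\frac{c^p}{(2-p+pc)^+}\Big],$$
*where the supremum runs over the predictable sets $D\subseteq(F\times[0,T])\,\cap\,]\!]\tau,T]\!]$.*

*Proof.* Fix $r\in(1,1/\sqrt{\ell'})$ and $n\in\mathbb N$. The objects below depend on a further parameter $m$, which will tend to $\infty$.

*Step 1: a staircase.* On $F$, start a pair $(X,Z)$ at time $\tau$ from $(1,c)$. At any time one coordinate moves, with increments $m\,dM^i$, and the other rests. For $j=0,\dots,n-1$, round $j$ starts from $(r^j,cr^j)$ and has two moves.

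1. $X$ moves until it reaches $cr^j$ or $r^{j+1}$. In the first case we stop with the outcome *closed*.
2. $Z$ moves until it reaches $c^2r^{j+1}$ or $cr^{j+1}$. In the first case we stop with the outcome *open*.

Each move starts strictly between its two targets, because $cr<1$. If $(r^n,cr^n)$ is reached, then $Z$ moves until it reaches $r^n$ (closed) or $c^2r^n$ (open). Let $\sigma$ be the time at which we stop, or $T$ if the construction is unfinished by then. Off $F$, put $\sigma=\tau$ and $X=Z=0$.

Both $X$ and $Z$ are martingales after $\tau$ with values in $[0,r^n]$. We have $Z_\sigma=X_\sigma$ if the outcome is closed, and $Z_\sigma=L_\tau X_\sigma$ if it is open. Since $m|M^i-M^i_\tau|\le2r^n$ on $[\![\tau,\sigma]\!]$ and $(\tau,F)$ is active, $\sigma\to\tau$ a.s. In particular, the probability of an unfinished construction tends to $0$.

By optional stopping, the conditional exit probabilities of each move differ from the gambler's ruin values by at most the conditional probability that the move is unfinished. Given $\mathcal F_\tau$, the probability of the outcome closed in round $j$ thus converges in $L^1$ to
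$$1_F\,\rho^j\,\frac{r-1}{r-c},\qquad\text{where }\rho=\frac{1-c}{r-c}\cdot\frac{1-cr}{r(1-c)}=\frac{1-cr}{r(r-c)}. \tag{5.1}$$
On that event, $X_\sigma=cr^j$.

*Step 2: the hedging error.* Let $D'$ be the union of the left-open stochastic intervals on which $X$ moves. Let $O\in\mathcal F_\sigma$ be the event that the outcome is open. Put
$$D=D'\cup\big((O\times[0,T])\,\cap\,]\!]\sigma,T]\!]\big),\qquad R=X_\sigma(1_{O^c}+1_OY^\sigma).$$
We claim that
$$1_F-\Gamma_D(1_F)-R=(\mathrm{Id}-\Gamma_D)(1_F-R)-\Gamma_D(R)\longrightarrow0\quad\text{in }L^2. \tag{5.2}$$

For the first term, write
$$1_F-R=-m\int_0^T1_{D'}\,dS^i+X_\sigma1_O(1-Y^\sigma)+m\int_0^T1_{D'}\,dA^i.$$
The first two summands are in $\mathcal G_D$. The square of the third is at most $\langle X\rangle_\sigma(K_\sigma-K_\tau)$. Here $\langle X\rangle_\sigma$ is bounded in $L^2$ uniformly in $m$, by the Burkholder–Davis–Gundy inequality, and $K_\sigma-K_\tau\to0$ in $L^2$. So $(\mathrm{Id}-\Gamma_D)(1_F-R)\to0$ in $L^2$.

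For the second term, let $\vartheta\in\Theta$ vanish off $D$, and suppose that $G=G(\vartheta)$ has $\|G_T\|_2\le1$. As $G_T-G_\sigma$ vanishes off $O$, (2.1) gives $E[R(G_T-G_\sigma)]=0$. Moreover,
$$E_\sigma[R]-Z_\sigma=X_\sigma(1_{O^c}+1_OL_\sigma)-Z_\sigma\longrightarrow0\quad\text{in }L^2$$
by Step 1 and Lemma 5.1(a). Finally, $\vartheta$ vanishes up to $\tau$ and whenever $Z$ moves, so $E[Z_\sigma\int_0^\sigma\vartheta\,dM]=0$. Altogether,
$$|E[RG_T]|\le\|E_\sigma[R]-Z_\sigma\|_2\,\|G_\sigma\|_2+r^n\,\|\vartheta\|_{\mathcal L^2(M)}\,E[K_\sigma-K_\tau]^{1/2}.$$
By Proposition 2.1(b), this tends to $0$ uniformly in $\vartheta$. Thus $\Gamma_D(R)\to0$ in $L^2$, which proves (5.2).

*Step 3: the moments.* The function $y\mapsto(|y|\wedge r^n)^p$ is Lipschitz, and $R=X_\sigma\le r^n$ if the outcome is closed. By (5.1) and (5.2), the supremum in the statement is therefore at least
$$E\Big[1_F\,c^p\,\frac{r-1}{r-c}\sum_{j=0}^{n-1}(\rho r^p)^j\Big].$$
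As $n\to\infty$, the sum increases to $1/(1-\rho r^p)^+$. As $r\downarrow1$,
$$\rho r^p=1-\Big(\frac2{1-c}-p\Big)(r-1)+o(r-1).$$
Fatou's lemma completes the proof. ∎

**Theorem 5.1.** *Suppose that $S$ is continuous, satisfies* (A), *and is not a local martingale.*

(a) *If $\bar p\ge2/(1-\sqrt\ell)$, then $\sup_D\Lambda_p(D)=\infty$.*

(b) *If $p>2/(1-\sqrt\ell)$, then there is a predictable set $D$ with $\Gamma_D(1)\notin L^p$.*

*Proof.* (a) By self-adjointness, we may assume $p>2$. For an active pair, we have $2-p+pc\le p(\sqrt{\ell'}-\sqrt\ell)$ on $F$. Proposition 5.1 gives
$$\Big(1+\sup_D\Lambda_p(D)\Big)^p\ge\frac{\ell^{p/2}}{p(\sqrt{\ell'}-\sqrt\ell)}.$$
Let $\ell'\downarrow\ell$.

(b) Choose $\ell'\in(\ell,1)$ with $p(1-\sqrt{\ell'})\ge2$, and take $(\tau_j,F_j)$ from Lemma 5.1(b). The lower bound in Proposition 5.1 is now infinite. So there are predictable $D_j\subseteq F_j\times[0,T]$ with $E[|1_{F_j}-\Gamma_{D_j}(1_{F_j})|^p]\ge1$. Put $D=\bigcup_jD_j$. The elements of $\mathcal G_{D_j}$ vanish off $F_j$, and $\mathcal G_D$ is the orthogonal sum of these spaces. Hence $1_{F_j}(1-\Gamma_D(1))=1_{F_j}-\Gamma_{D_j}(1_{F_j})$, and summing over $j$ gives the claim. ∎

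The mean-variance efficient elements of $\mathcal G_D$ are multiples of $\Gamma_D(1)$. So under the constraint in (b), every risky Markowitz portfolio has an infinite $p$th moment.

The sets $D$ above are contrived. But an ordinary constraint can be made to bind on any given predictable set by a suitable choice of the claim, and so it is at least as unstable.

**Proposition 5.2.** *Suppose that $B=\sum_i\langle M^i\rangle$ is integrable and that $c^M=d\langle M\rangle/dB$ is invertible $P\otimes B$-a.e. Let $C_0\subseteq\mathbb R^d$ be a closed convex set which has nonempty interior and contains no line. Then $\Lambda_p(C_0)\ge\Lambda_p(D)$ for all $p\in(1,\infty)$ and all predictable sets $D$.*

*Proof.* Assume $\Lambda_p(C_0)<\infty$. Let $o$ be an interior point of $C_0$. Since $C_0$ contains no line, it has an exposed point $v$ [22, Corollary 18.5.3 and Theorem 18.6]. So there is $n\in\mathbb R^d$ with $n^\top(y-v)>0$ for all $y\in C_0\setminus\{v\}$. Put
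$$\vartheta^0=o1_D+v1_{D^c},\qquad\mathcal K=G_T(\Theta(C_0))-G_T(\vartheta^0).$$
Let $w=(n^\top(c^M)^{-1}n)^{-1/2}>0$. By the Cauchy–Schwarz inequality, Proposition 2.1(b) and the Riesz theorem, there is $f\in L^2$ with
$$E[fG_T(\varphi)]=E\int_0^T1_{D^c}\,w\,n^\top\varphi\,dB\quad\text{for all }\varphi\in\Theta.$$
Then $E[fg]\ge0$ for $g\in\mathcal K$, with equality exactly on $\mathcal K_0=\mathcal K\cap\mathcal G_D$. Let $\pi$ and $\pi_0$ be the projections on $\mathcal K$ and $\mathcal K_0$.

Fix $h\in L^2\cap L^p$ and put $g_m=\pi(h-mf)$. As $\pi(-mf)=0$ and $\pi$ is a translate of $\Gamma_{C_0}$, we have $\|g_m\|_p\le\Lambda_p(C_0)\|h\|_p$. The minimising property of $g_m$ gives
$$\|h-g_m\|_2^2+2mE[fg_m]\le\|h-\pi_0(h)\|_2^2.$$
So $(g_m)$ is bounded in $L^2$, and each weak cluster point lies in $\mathcal K_0$ and equals $\pi_0(h)$. Hence $\|\pi_0(h)\|_p\le\Lambda_p(C_0)\|h\|_p$.

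The same bound holds for $j\pi_0(h/j)$, which is the projection of $h$ on $j\mathcal K_0$. The sets $j\mathcal K_0$ increase with $j$. Since $o$ is interior, their union contains the gains of all bounded strategies vanishing off $D$, so it is dense in $\mathcal G_D$. Therefore $j\pi_0(h/j)\to\Gamma_D(h)$ in $L^2$, and Fatou's lemma finishes the proof. ∎

We can now state the main result, in which $\ell=1$ is allowed.

**Theorem 5.2.** *Suppose that $S$ is continuous and satisfies* (A).

(a) *If $K_T$ is bounded, then for $p\in(1,\infty)$,*
$$\Lambda_p<\infty\quad\Longleftrightarrow\quad\Big|1-\frac2p\Big|<\sqrt\ell=\frac1{\sqrt{1+s^2}}.$$
*If in addition $S$ and $C_0$ are as in Proposition 5.2, the same equivalence holds for $\Lambda_p(C_0)$.*

(b) *In general,*
$$1+\frac1{\sqrt{1-\ell}}\le p^*\le\frac2{1-\sqrt\ell}. \tag{5.3}$$
*In particular, $p^*=\infty$ if and only if $S$ is a local martingale.*

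(c) *For each $\ell\in(0,1)$, every number in the interval* (5.3) *is the critical exponent of a continuous one-dimensional model which satisfies* (A) *and has this value of $\ell$.*

*Proof.* (a) The condition says that $\bar p<2/(1-\sqrt\ell)$. Combine Theorem 4.1 for $\varrho=T$ with Theorem 5.1(a) and Proposition 5.2.

(b) Since $1-\sqrt\ell\le\sqrt{1-\ell}\le1$, the minimum in (4.2) for $\varrho=0$ is its second term. Now use Theorems 4.1 and 5.1(a).

(c) Let $p_0$ lie in the interval, so that $p_0>2$. Put
$$a=1-\frac1{p_0},\qquad\ell_0=\frac{2a-1}{a^2}=1-\frac1{(p_0-1)^2}\ge\ell,\qquad\gamma=\log\frac{\ell_0}{\ell}.$$
Take $T=2$ and a Brownian motion $W$. Let $\zeta=1$ on $[0,1]$. After time $1$, let $\zeta$ move as an independent Brownian motion with the clock $(t-1)/(2-t)$, stopped when first $\zeta=a\zeta^*$. This happens a.s. before time $2$. In the augmented filtration of $(W,\zeta)$, define
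$$Z_t=\mathcal E(-\sqrt\gamma\,W)_{t\wedge1}\,\zeta_t,\qquad S=1/Z.$$

By Itô's formula, $(\zeta^*)^{p_0-1}(\zeta-a\zeta^*)$ and $2\zeta\zeta^*-(\zeta^*)^2$ are local martingales, of the type introduced by Azéma and Yor [5]. Stopping the first when $\zeta$ reaches $z\ge1$ gives $P[\zeta^*_T\ge z]=z^{-p_0}$. So $Z$ is a square-integrable martingale and $Z_T\notin L^{p_0}$. The second is then a martingale with terminal value $\ell_0\zeta_T^2$. Consequently
$$E_t[Z_T^2]=\frac{Z_t^2}{\tilde L_t},\qquad\text{where }\tilde L_t=\ell_0\,e^{-\gamma(1-t)^+}\frac{\zeta_t^2}{2\zeta_t\zeta_t^*-(\zeta_t^*)^2}.$$
We have $\ell=\tilde L_0\le\tilde L\le1$, and $\tilde L\ge\ell_0$ on $[1,2]$. Thus (A) holds with $N=\int dZ/Z$, and $K_1=\gamma$.

The process $X=Z/\tilde L$ satisfies $dX=-XZ\,dS$ on $[0,1]$ and $dX=-\ell_0^{-1}(Z_1\zeta^*)^2\,dS$ on $[1,2]$. Its martingale part is the integral of a bounded process with respect to $Z$. So $X-X_0$ is the gains process of a strategy in $\Theta$.

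For a stopping time $\tau$, the variable $X_T/X_\tau=\tilde L_\tau Z_T/Z_\tau$ is in $L^2$ and orthogonal to $\mathcal G_\tau$. Restricting to $\{X_\tau\ge1/n\}$ and letting $n\to\infty$ shows that $1-X_T/X_\tau\in\mathcal G_\tau$. Hence $Y^\tau=X_T/X_\tau$ and $L_\tau=\tilde L_\tau$, so the model has the prescribed $\ell$.

Theorem 4.1 with $\varrho=1$ gives $\Lambda_p<\infty$ for $\bar p<p_0$. On the other hand, $1-\Gamma_{\mathbb R}(1)=Y^0=\ell Z_T$ is not in $L^{p_0}$. Thus $p^*=p_0$. ∎

**Example 5.1.** Consider the Black–Scholes model in its own filtration, with market price of risk $\theta$ and martingale measure $Q$. Then $K_t=\theta^2t$ and $L_t=e^{-\theta^2(T-t)}$. The unconstrained hedge is $\Gamma_{\mathbb R}(H)=H-E_Q[H]\,Y^0$ with a lognormal $Y^0$, so it is bounded on every $L^p$, $1<p<\infty$. In contrast, let $C_0\ne\mathbb R$ be any closed interval with more than one point, for instance $[0,\infty)$. Then
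$$\Lambda_p(C_0)<\infty\quad\Longleftrightarrow\quad|1-2/p|<e^{-\theta^2T/2}.$$

### 5.2. Lévy models

Let $d=1$, and let $S$ be a square-integrable Lévy process with respect to the given filtration, with Lévy measure $\nu\ne0$. For $f\in L^2(\nu)$, let $M^f$ be the compensated sum of the jumps $f(\Delta S)$. We write
$$S_t=S_0+bt+M_t,\qquad M=W+M^{\mathrm{id}},$$
where $W$ is the Brownian part and $\langle W\rangle_t=\Sigma t$ with $\Sigma\ge0$. Put $v=\Sigma+\nu(x^2)$ and $\lambda=b/v$. Assumption (A) holds with $N=-\lambda M$ and $c_0=e^{\lambda^2vT}$.

We use two standard estimates. Let $R=\alpha W+M^f$, let $\psi$ be predictable, and let $I$ be an interval of length $t$. For $p\ge2$, Kunita's inequality [1, Theorem 4.4.23], the Burkholder–Davis–Gundy inequality and Hölder's inequality give
$$E\Big|\int_I\psi\,dR\Big|^p\le\kappa_p\Big((\alpha^2\Sigma+\nu(f^2))^{p/2}\,t^{p/2-1}+\nu(|f|^p)\Big)\,E\int_I|\psi_u|^p\,du. \tag{5.4}$$
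For $1<q\le2$, the Burkholder–Davis–Gundy inequality and the subadditivity of $y\mapsto y^{q/2}$ give
$$E\Big|\int_I\psi\,dM^f\Big|^q\le\kappa_q\,\nu(|f|^q)\,E\int_I|\psi_u|^q\,du. \tag{5.5}$$

**Theorem 5.3.** *Let $S$ be a one-dimensional square-integrable Lévy process with $\nu\ne0$, and let $p\in(1,\infty)\setminus\{2\}$. Then the following statements are equivalent.*

(a) *$\Lambda_p<\infty$.*

(b) *$\Lambda_p(\mathbb R)<\infty$.*

(c) *$\Sigma=0$ and $\int(|x|^p+|x|^{p'})\,\nu(dx)<\infty$.*

*Proof.* Clearly (a) implies (b). By Proposition 3.1 and the self-adjointness of $\Gamma_{\mathbb R}$, we may take $p>2$ in the other two implications. Put $q=p'$.

(c)⇒(a). Let $(\vartheta,h)$ be monotone with $\vartheta$ bounded and $h\in L^p$, and let $G,Z,\eta$ be as in Section 3. Put
$$a(t)=\Big(E\int_0^t|\vartheta_u|^p\,du\Big)^{1/p},\qquad r(t)=\|h\|_p+\Big(\int_0^ta(u)^p\,du\Big)^{1/p}.$$
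By (5.4), $\|G_t\|_p\le\kappa a(t)$. Doob's inequality gives $\|\eta_T^*\|_p\le\kappa\|h\|_p$. By Lemma 3.2(b) and right-continuity, $|Z|\le|G|+2\eta_T^*$ at all times.

Fix $t$ and put $\psi=|\vartheta|^{p-2}\vartheta1_{[0,t]}$. Its norm in $L^q(P\otimes du)$ is $a(t)^{p-1}$. For $\varepsilon\in(0,1)$, let $f(x)=x1_{\{|x|>\varepsilon\}}$ and $g(x)=x-f(x)$. Monotonicity gives
$$0\le bE\int_0^tZ_u\psi_u\,du+E\Big[Z_t\int_0^t\psi\,dM^g\Big]+E\sum_{u\le t}\psi_uf(\Delta S_u)\Delta Z_u. \tag{5.6}$$
The first term is at most $\kappa a(t)^{p-1}r(t)$. By (5.5), the second is at most
$$\kappa_1\,\nu(|g|^q)^{1/q}\,a(t)^{p-1}\big(a(t)+\|h\|_p\big),$$
where $\kappa_1$ does not depend on $\varepsilon$.

For the third term, apply Lemma 3.2(b) at the successive times $u$ with $|\Delta S_u|>\varepsilon$. At these times $G_u=G_{u-}+\vartheta_uf(\Delta S_u)$. For $u\le t$, we obtain
$$\psi_uf(\Delta S_u)\Delta Z_u\le-\ell\,|\vartheta_u|^pf(\Delta S_u)^2+|\psi_uf(\Delta S_u)|\,(2|G_{u-}|+4\eta_T^*).$$
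By compensation and (5.5), the sum $\sum_{u\le t}|\psi_uf(\Delta S_u)|$ has $L^q$-norm at most $\kappa_\varepsilon a(t)^{p-1}$. The compensation formula and Hölder's inequality therefore bound the third term in (5.6) by
$$-\ell\,\nu(f^2)\,a(t)^p+\kappa_\varepsilon\,a(t)^{p-1}r(t).$$

Since $a(t)$ is finite, we conclude that
$$\big(\ell\,\nu(f^2)-\kappa_1\nu(|g|^q)^{1/q}\big)\,a(t)\le\kappa_\varepsilon\,r(t).$$
By (c), the bracket tends to $\ell\,\nu(x^2)>0$ as $\varepsilon\to0$. Fix $\varepsilon$ so that it is positive. Gronwall's lemma for $a^p$ gives $a(T)\le\kappa\|h\|_p$, hence $\|G_T\|_p\le\kappa\|h\|_p$. Proposition 3.1 now gives (a), for both $p$ and $p'$.

(b)⇒(c). We first show that $\nu(|x|^p)<\infty$. Choose a bounded $H$ with $\Gamma_{\mathbb R}(H)=G_T(\vartheta)\ne0$, and write $G=G(\vartheta)$. By (2.1), $\ell G_t^2\le E_t[G_T^2]$. As $G_T\in L^p$, Doob's inequality gives $G_T^*\in L^p$. Let $\tau_n$ be the time of the $n$th jump of $S$ with absolute size above $1$, capped at $T$. Then
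$$\nu(|x|^p1_{\{|x|>1\}})\;E\int_0^{\tau_n}|\vartheta_u|^p\,du\le n\,2^pE[(G_T^*)^p]<\infty.$$
The expectation on the left is positive for large $n$. Since $\nu(x^2)<\infty$, this proves the claim.

Now fix $\alpha\in\mathbb R$ and a bounded $f$ vanishing near $0$. Put $R=\alpha W+M^f$ and $\theta=(\alpha\Sigma+\nu(xf))/v$, so that $\langle R-\theta M,M\rangle=0$. For small $t>0$, let $Z=0$ on $[0,T-t]$, and afterwards let
$$dZ=-\lambda Z_-\,dM+dR-\theta\,dM.$$
By (5.4), localisation and Gronwall's lemma, $Z$ is a martingale with $\sup_u\|Z_u\|_p=O(t^{1/p})$ as $t\to0$. Since $d\langle Z,M\rangle=-bZ_-\,du$, the variable $Z_T$ is orthogonal to $G_T(\Theta)$. So the claim
$$H=\theta(S_T-S_{T-t})+Z_T=R_T-R_{T-t}+\theta bt-\lambda\int_{T-t}^TZ_{u-}\,dM_u$$
has $\Gamma_{\mathbb R}(H)=\theta(S_T-S_{T-t})$.

By (5.4), the last integral has $L^p$-norm $O(t^{2/p})$, and hence
$$\limsup_{t\to0}t^{-1}E|H|^p\le\kappa_p\,\nu(|f|^p).$$
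On the other hand, $t^{-1}P[S_t-S_0\in\cdot\,]\to\nu$ vaguely on $\mathbb R\setminus\{0\}$ [23, Corollary 8.9], so $\liminf_{t\to0}t^{-1}E|S_t-S_0|^p>0$. Thus (b) yields
$$|\alpha\Sigma+\nu(xf)|\le\kappa\,\|f\|_{L^p(\nu)},$$
with $\kappa$ independent of $\alpha$ and $f$. This forces $\Sigma=0$ and, by duality, $\nu(|x|^q)<\infty$. ∎

**Remark 5.1.** The result carries over to a positive price process $\mathcal E(S)$. Passing from numbers of shares to invested amounts preserves both the gains and the class of constraints. Hence in Merton's jump-diffusion model, mean-variance hedging is stable in no $L^p$ with $p\in(1,\infty)\setminus\{2\}$, however rare the jumps are. In a square-integrable variance gamma model, it is stable whenever the price has a moment of order $\bar p$.

### 5.3. Related work

The $L^2$-theory that we use is due to Czichowsky and Schweizer [9], [10], following [13] and [8] in the unconstrained case. The structure of optimal strategies is described in [7] without constraints, and in [11] for Markowitz problems under cone constraints. Grandits and Krawczyk [17] study the closedness of spaces of gains in $L^p$, which is the relevant question when the criterion itself is an $L^p$-norm. We keep the quadratic criterion. We know of no earlier determination of the $L^p$-range of the resulting constrained projection.

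For a continuous local martingale $S$, stability for all $p\in(1,\infty)$ also follows from the Burkholder–Davis–Gundy inequalities. The self-improvement of reverse Hölder inequalities goes back to Gehring [16], and for martingales to Doléans-Dade and Meyer [14]. Stopping at a level and integrating over levels, as in Section 4, is the classical method there. The lower bound in (5.3) equals the sharp exponent of D'Apuzzo and Sbordone [12] for weights on the line which satisfy a quadratic reverse Hölder inequality with constant $1/\ell$. Those results concern a single density. Theorem 4.1 reaches the same exponent for differences of optimal gains, for arbitrary claims and constraints.

In Itô models, the optimality conditions form a coupled forward-backward SDE whose forward volatility depends on the backward integrand. Yong [24] asked when $L^2$-solutions of such systems are $L^p$-solutions for some $p>2$. Sufficient conditions are given by Ma, Wu, Zhang and Zhang [20], and by Meng and Yang [21], who require this dependence to be weak. These papers assume Lipschitz coefficients in a Brownian setting and do not identify the critical exponent of a given market.

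The closest analogue of (1.2) concerns the planar equation $\operatorname{div}(\beta\nabla u)=0$ with measurable $\beta\in[\ell,1]$. Building on Astala [2], Leonetti and Nesi [19] proved that $\nabla u\in L^p_{\mathrm{loc}}$ for $p<2/(1-\sqrt\ell)$. Faraco [15] and Astala, Faraco and Székelyhidi [3] proved sharpness by means of staircase laminates. The staircase in Step 1 of Proposition 5.1 is a version of these laminates and of Burkholder's zigzag martingales [6]. What Lemma 5.1 and Step 2 add is that every continuous market with drift realises the staircase as a limit of optimal hedging errors. Treating the difference of two solutions of a nonlinear problem as a solution of a linear one, as in Proposition 3.1, is familiar from Beltrami equations [4].

We do not obtain a formula for $p^*$ in every continuous model with unbounded tradeoff, and Theorem 5.2(c) shows that none can depend on the Sharpe ratio alone. The exact range for price processes with jumps beyond the one-dimensional Lévy case also remains open.
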